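\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Beyond a finite load the hierarchical Hopfield network with Gaussian or spherical patterns is paramagnetic at every positive temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Hopfield network on Dyson's hierarchical lattice, with couplings decaying as the power $2\sigma$ of the distance and with $p$ Gaussian or spherical patterns. The available self-consistency equations predict serial and parallel retrieval below a critical temperature that does not depend on $p$. We prove that this prediction fails for every $\sigma\in(1/2,1)$: there is a finite load $p_0$, independent of the temperature and of the size of the network, beyond which there is no retrieval in equilibrium. For $p\ge p_0$ the mean square Mattis magnetization of a block $B$ is at most $C|B|^{-1+\delta}$, uniformly in the temperature and in the ground state too; here $\delta>0$ can be made arbitrarily small by increasing $p_0$. At every positive temperature the susceptibility is finite and there is no spin-glass order. The result includes the range $\sigma<3/4$, where the Imry--Ma argument does not forbid order. The proof is a renormalization scheme that works down to zero temperature. Boolean patterns are not covered.
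\end{abstract}

\section*{Introduction}

How many memories a network of neurons can hold is among the oldest questions that statistical mechanics has borrowed from biology. For Hopfield's model \cite{Hop}, where all pairs of neurons interact on an equal footing, the answer of Amit, Gutfreund and Sompolinsky \cite{AGS} begins with a simple fact: as long as the number of patterns stays finite, retrieval sets in at the same temperature as for a single pattern. Real synapses, however, weaken with distance, and one would like to know how much of this picture survives away from mean field.

Dyson's hierarchical lattice \cite{Dyson} is a natural place to ask. Agliari, Barra, Galluzzi, Guerra, Tantari and Tavani \cite{source} placed Hebbian couplings on it, building on the interpolation of \cite{CBG}. They proved that the free energy has a thermodynamic limit, and they derived a mean-field bound and an improved approximation for it. Both lead to the self-consistencies of an ordinary Hopfield model at a rescaled temperature. On this basis they predicted serial and parallel retrieval below a critical temperature independent of the number $p$ of patterns, for $p$ up to the logarithm of the size.

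In a companion letter \cite{letter}, a signal-to-noise estimate suggests that an exactly stored pattern becomes unstable at a finite load (see \cite{Koyama} for a related study in two dimensions). This leaves the existence of the phase open. A network can be ordered with a very small overlap, and one might hope to restore order at any load by cooling.

We show that cooling does not help. For each $\sigma\in(1/2,1)$ the phase transition disappears altogether at a finite load (Theorem \ref{main}). We use the Hamiltonian of \cite{source}, but with Gaussian or spherical patterns in place of Boolean ones, because our proof needs rotation invariance. Gaussian patterns are a standard choice \cite{BEN,BGG}, and the critical temperature predicted by the equations of \cite{source} is the same for all three laws.

With these patterns the network is a hierarchical random-anisotropy magnet \cite{HPZ} in its Ising limit. The low-temperature phase of such magnets has long been debated, through renormalization, large-$p$ expansions and numerics \cite{Feldman,MT,Liers}. The known rigorous obstructions to order do not give our result.
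\begin{itemize}
\item The Imry--Ma mechanism \cite{IM,AW} operates only for $\sigma\ge3/4$. For slower decay, order is known to survive a weak random field in the Ising chain \cite{DHM}.
\item Arguments for independent centred couplings \cite{EF} do not apply. Hebbian couplings are correlated, and for one spherical pattern the model is Dyson's ferromagnet.
\end{itemize}
For independent couplings with slower, non-summable decay, spin-glass order and replica symmetry breaking were recently established in \cite{FPR}.

The mechanism is the following. Each block carries a vector of $p$ overlaps. When $p$ is large, the vectors of neighbouring blocks are almost orthogonal, so the blocks exert large torques on one another. A Ward identity bounds the thermal fluctuations of these torques, and a geometric argument shows that the torques determine the vectors up to a sign. The blocks are therefore pinned, and they respond only linearly to the much weaker field coming from far away. Since the couplings are summable, a linear response is too weak to build up order.

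In Section One we state the result and analyse one renormalization step. In Section Two we iterate it, first through the levels at which the network is effectively cold and then through those at which it is hot. Conclusions follow, and Appendix A contains the estimate that removes the ambiguity of sign.

\section{Analysis of a single renormalization step}

We consider $N=2^k$ neurons $S_i=\pm1$. A \emph{block} of level $l$ is a dyadic interval of $2^l$ sites, and $d_{ij}$ is the level of the smallest block containing $i$ and $j$.

\begin{definition}
The vectors $\xi_i=(\xi_i^1,\dots,\xi_i^p)$ are independent. They are either standard Gaussian in $\R^p$ or uniform on the sphere of radius $\sqrt p$. The Hamiltonian and the Mattis magnetizations of a block $B$ are
\[
H_k(S)=-\frac12\sum_{l=1}^k2^{-2\sigma l}\sum_{B\text{ of level }l}\Big|\sum_{i\in B}\xi_iS_i\Big|^2,
\qquad m_B^\mu=\frac1{|B|}\sum_{i\in B}\xi_i^\mu S_i .
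\]
Given stimuli $h_i\in\R^p$, the free energy is
$f_k(\{h_i\})=N^{-1}\E\log\sum_S\exp(-\beta H_k+\beta\sum_ih_i\cdot\xi_iS_i)$.
\end{definition}

We write $\av{\cdot}$ for the Gibbs average without stimuli, and $m^\mu$ for the magnetization of the whole network.

\begin{theorem}\label{main}
Let $\sigma\in(1/2,1)$ and $0<\delta<\sigma-1/2$. There are $p_0$ and $C$, depending only on $\sigma$ and $\delta$, such that the following holds for Gaussian or spherical patterns, all $p\ge p_0$, all $k$ and all $\beta\in(0,\infty)$.
\begin{enumerate}
\item[(i)] For every block $B$ and every $\mu$, $\ \E\av{(m_B^\mu)^2}\le C|B|^{-1+\delta}$. Hence the same bound holds in the ground state.
\item[(ii)] The susceptibility is finite: $N\,\E\av{(m^\mu)^2}\le1+C\beta p$.
\item[(iii)] For $i\neq j$, $\ \E|\av{S_iS_j}|\le C\beta p\,2^{-(2\sigma-1-\delta)d_{ij}}$.
\item[(iv)] Let $0<h\le1$ and $l=\lceil\sigma^{-1}\log_2(1/h)\rceil\le k$. If $|h_i|\le h$ and $h_i$ is constant on each block of level $l$, then $0\le f_k(\{h_i\})-f_k(0)\le C\beta p\,h^{1/\sigma}$.
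\end{enumerate}
\end{theorem}

By (iii), the Edwards--Anderson parameter $N^{-2}\sum_{i,j}\E\av{S_iS_j}^2$ vanishes as $N\to\infty$ at fixed $\beta$ and $p$. Since $1/\sigma>1$, (iv) excludes spontaneous magnetization under an infinitesimal stimulus. This covers both one stimulus for the whole network (serial retrieval) and a different stimulus for each large community (parallel retrieval).

\medskip
\noindent\textbf{Constants.} Put $\theta=2^{1-2\sigma}\in(1/2,1)$. Fix $n_0\ge7$ with $\theta^{n_0}\le1/8$, and then $K$ with
\[
K\ge(2/\theta)^{n_0},\qquad K\ge8/(1-\theta),\qquad1+2/K\le2^\delta .
\]
Set
\[
z_0=4(2/\theta)^{n_0},\quad R^2=2Kz_0+2,\quad r^2=1/10,\quad h_0=6KR,\quad c_0=1/(40K).
\]
The symbols $c$, $C$ and $O(\cdot)$ involve only $\sigma$ and $\delta$, while $c_n$ and $C_n$ may also depend on an integer $n$. We always take $p$ large in terms of these constants. None of them depends on $\beta$. Unless stated otherwise, $\Var$ and $\Cov$ are thermal, and the variance of a vector is the sum of the variances of its entries. All spin measures have finite support.

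\medskip
\noindent\textbf{Tools.} We use three standard facts.
\begin{enumerate}
\item[(T1)] (Finner \cite{Finner}.) On a product probability space, let $f_\alpha$ depend only on the coordinates in $I_\alpha$. Let $s_\alpha\ge0$ satisfy $\sum_{\alpha:I_\alpha\ni i}s_\alpha\le1$ for each $i$. Then $\log\int e^{\sum s_\alpha f_\alpha}\le\sum s_\alpha\log\int e^{f_\alpha}$.
\item[(T2)] (\cite[Chapter 5]{Meckes}.) A function of independent Haar matrices in $SO(p)$ that is $1$-Lipschitz for the Hilbert--Schmidt norm deviates from its mean by more than $u$ with probability at most $2e^{-cpu^2}$.
\item[(T3)] (Sudakov--Fernique, by Gaussian interpolation.) If centred Gaussian processes satisfy $\E(X_s-X_t)^2\le\E(X'_s-X'_t)^2$, then $\E\log\int e^Xd\nu\le\E\log\int e^{X'}d\nu$, and likewise for their suprema.
\end{enumerate}

\subsection{The block variables}

For a block $B$ of level $l$ put
\[
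x_B=2^{-l/2}\sum_{i\in B}\xi_iS_i,\qquad\beta_l=\beta\theta^l,\qquad\En_B=\tfrac12\beta_l|x_B|^2 .
\]
Then $-\beta H_k$ is the sum of $\En_B$ over the blocks of positive level. Let $\av{\cdot}_{B,t}$ be the Gibbs average of the isolated block with the extra weight $e^{t\En_B}$.

\begin{definition}
We set
\begin{gather*}
\Lambda_B(t)=\log\av{e^{t\En_B}}_{B,0},\qquad\Lambda_B=\Lambda_B(K),\qquad u_B(t)=\av{|x_B|^2}_{B,t},\\
a_l=\E u_B(0),\qquad b_l=\beta_la_l,\qquad y_B=x_B/\sqrt{a_l},
\end{gather*}
and we call $\mu_{B,t}$ the law of $y_B$ under $\av{\cdot}_{B,t}$. The \emph{size} of $B$ is $\zeta_B=2\Lambda_B/(Kb_l)$.

The \emph{softness} of a symmetric probability measure $\nu$ at inverse temperature $b$ is
\[
\gamma(\nu)=b^{-1}\E_e\log\int e^{bh_0\,e\cdot y}\,\nu(dy)\ \ge0,
\]
where $e$ is a uniform unit vector. We write $\gamma_B(t)=\gamma(\mu_{B,t})$, with $b=b_l$.
\end{definition}

These numbers are unchanged when all the patterns in $B$ are rotated together. Disjoint blocks can be rotated by independent Haar matrices in $SO(p)$ without changing the law of the model. We often condition on everything except these rotations.

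By convexity, $u_B(0)\le a_l\zeta_B\le u_B(K)$. Let $B_1,B_2$ be the halves of $B$. The weight $e^{\En_B}$ increases the mean of $|x_B|^2$, so
\begin{equation}\label{mono}
u_B(0)\ge\tfrac12\big(u_{B_1}(0)+u_{B_2}(0)\big)=:a_l\rho_B^2 .
\end{equation}
In particular $a_l$ is nondecreasing, and $a_0=p$. At level $0$ we put $\rho_i^2=|\xi_i|^2/p$.

Call $B$ \emph{tame} if $\zeta_B\le z_0$ and $\rho_B^2\ge1/5$. For $0\le\kappa\le K-4$ and $b=b_l$,
\begin{equation}\label{tails}
\int e^{b(K-\kappa)|y|^2/2}d\mu_{B,\kappa}\le e^{bK\zeta_B/2},\qquad
\mu_{B,\kappa}(|y|<r)\le e^{-b/20}\quad\text{if $B$ is tame}.
\end{equation}
The first bound follows from the definition of $\zeta_B$. For the second, Jensen's inequality shows that the weight $e^{\En_B}$ has mean at least $e^{b\rho_B^2/2}$ under the decoupled halves. Hence $\mu_{B,0}(|y|<r)\le e^{b(r^2-\rho_B^2)/2}$, and a further tilt lowers this probability. From the first bound and $h_0|y|\le(h_0^2+|y|^2)/2$ we also get
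\begin{equation}\label{crude}
\gamma_B(\kappa)\le C(1+\zeta_B).
\end{equation}

Now let $A$ have level $l+n$, with $n\ge1$, and let $t\in[0,K]$. We call the sub-blocks of $A$ of level $l+j$ \emph{nodes of height $j$}, and those of level $l$ \emph{leaves}. A node $T$ of height $j\ge1$ has weight $w_T=(\theta/2)^j$, except that $w_A=(1+t)(\theta/2)^n$. For leaves $B,B'$, let $Q_{BB'}$ be the total weight of the nodes of positive height that contain both, and put $\kappa=Q_{BB}$. Under $\av{\cdot}_{A,t}$ the leaf vectors have law proportional to
\begin{equation}\label{rep}
\exp\Big(\frac{b_l}2\sum_{B,B'}Q_{BB'}\,y_B\cdot y_{B'}\Big)\prod_B\mu_{B,0}
\ \propto\ \exp\Big(b_l\sum_{B<B'}Q_{BB'}\,y_B\cdot y_{B'}\Big)\prod_B\mu_{B,\kappa}.
\end{equation}
The matrix $Q$ is positive semidefinite. Its row sums, and hence its norm, equal $\theta+\dots+\theta^n+t\theta^n$. By the choice of $K$,
\begin{equation}\label{rows}
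\sum_{B'}Q_{BB'}\le K-4\quad(n\ge1),\qquad\sum_{B'}Q_{BB'}\le K/4\quad(n\ge n_0).
\end{equation}

\begin{lemma}\label{size}
Both $\Lambda_A$ and $\log\av{e^{\sum_B\En_B}}_{A,0}$ are at most $\sum_B\Lambda_B$, where the sums run over the leaves. If $n=n_0$ and $\Lambda_{(1)}\ge\Lambda_{(2)}$ are the two largest values of $\Lambda_B$, then
\[
\Lambda_A\le4(\theta/2)^{n_0}\Lambda_{(1)}+2^{n_0}\Lambda_{(2)} .
\]
\end{lemma}

\begin{proof}
At $t=0$ the first measure in \eqref{rep} has mass at least $1$. The first claim therefore follows from \eqref{rows}.

For the second, let $B^*$ be the leaf with the largest $\Lambda_B$. Since $Q$ is positive semidefinite, its quadratic form at $t=K$ is at most $2\kappa|y_{B^*}|^2+K\sum_{B\ne B^*}|y_B|^2$. By convexity $\Lambda_{B^*}(2\kappa)\le(2\kappa/K)\Lambda_{B^*}$. Finally, $\kappa\le1+K(\theta/2)^{n_0}\le2K(\theta/2)^{n_0}$.
\end{proof}

Softness controls the interaction between two blocks. The proof combines the comparisons of Marcus--Pisier \cite{MP} and Chevet \cite{Chevet}.

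\begin{lemma}\label{pair}
Let $\nu,\nu'$ be symmetric probability measures on $\{|y|\le R\}$, let $b\ge p^{9/10}$, and let $O$ be Haar in $SO(p)$. Then
\[
b^{-1}\E\log\iint e^{bK|y\cdot Oy'|}\,d\nu\,d\nu'\le2\gamma(\nu)+2\gamma(\nu')+Cp^{-9/10}.
\]
\end{lemma}

\begin{proof}
By symmetry, removing the absolute value costs at most $b^{-1}\log2$. What remains is a nonnegative, even, convex function of $O$. Its mean over $SO(p)$ is thus at most twice its mean over $O(p)$.

Write a standard Gaussian matrix in polar form as $G=O\Sigma$, with $O$ Haar in $O(p)$ and independent of $\Sigma$. We have $\E\tr\Sigma^2=p^2$ and $\E\tr\Sigma^4=p^2(2p+1)$. By H\"older's inequality, $\E\Sigma=s\sqrt p\,I$ with $s\ge1/2$. By Jensen's inequality we may therefore replace $O$ by $2G/\sqrt p$.

On the ball, $|y\otimes y'-z\otimes z'|^2\le2R^2(|y-z|^2+|y'-z'|^2)$. So by (T3) we may replace $2Ky\cdot Gy'$ by $3KR(g\cdot y+g'\cdot y')$, where $g,g'$ are independent standard Gaussian vectors. On $\{|g|\le2\sqrt p\}$ the resulting field has strength at most $h_0$. The complement contributes at most $Ce^{-cp}$.
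\end{proof}

\subsection{The torques}

Consider any system of leaves with Gibbs weight
\begin{equation}\label{sys}
e^{bW_h}\prod_B\nu_B(dy_B),\qquad W_h=\sum_{B<B'}Q_{BB'}\,y_B\cdot y_{B'}+h\sum_By_B^1,\qquad0\le h\le1 .
\end{equation}
Here $y^1$ is the first coordinate of $y$, and the $\nu_B$ are independent random measures whose laws are invariant under $SO(p)$. For a node $T\neq A$ define its vector, the external field acting on it and the torque:
\[
Y_T=\sum_{B\subset T}y_B,\qquad\varphi_T=he_1+\sum_{B'\not\subset T}Q_{BB'}\,y_{B'},\qquad\tau_T=Y_T\wedge\varphi_T .
\]
In $\varphi_T$, the leaf $B\subset T$ is arbitrary. The entries of the torque are $\tau^{\mu\nu}=Y^\mu\varphi^\nu-Y^\nu\varphi^\mu$ for $\mu<\nu$.

The next lemma is a Ward identity together with a quenched form of Bogoliubov's inequality (compare \cite{Mermin}).

\begin{lemma}\label{ward}
For every node $T\ne A$,
\begin{gather}
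b\,\E\Var(\tau_T)=(p-1)\,\E\av{Y_T\cdot\varphi_T},\label{w1}\\
(p-1)^2\big(\E\av{Y_T^1}\big)^2\le b\,\E\Var(Y_T)\cdot\E\av{(p-2)Y_T^1\varphi_T^1+Y_T\cdot\varphi_T}.\label{w2}
\end{gather}
\end{lemma}

\begin{proof}
Rotate all the measures in $T$ by $e^{sX}$, where $X=e_\nu e_\mu^{\top}-e_\mu e_\nu^{\top}$. This preserves the law of the system. In $W_h$ only the term $Y_T\cdot\varphi_T$ changes, with derivative $\tau^{\mu\nu}$ at $s=0$. Hence $\E\av{\partial_sf}+b\,\E\Cov(f,\tau^{\mu\nu})=0$ for polynomial observables $f$. The choices $f=\tau^{\mu\nu}$ and $f=Y^\mu$ give
\[
b\,\E\Var(\tau^{\mu\nu})=\E\av{Y^\mu\varphi^\mu+Y^\nu\varphi^\nu},\qquad\E\av{Y^\nu}=b\,\E\Cov(Y^\mu,\tau^{\mu\nu}).
\]
Summing the first identity over $\mu<\nu$ gives \eqref{w1}. For \eqref{w2}, take $\nu=1$ in the second identity, sum over $\mu\ge2$, and apply the Cauchy--Schwarz inequality and the first identity.
\end{proof}

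We now show that the torques determine the block vectors. Let $n\ge5$. Let $D$ be a node of height $2$, with halves $D_1,D_2$, parent $P$ and grandparent $G$. Let $\vec\tau_D$ be the list of the eight torques on the halves of $D_1$, $D_2$, $D$ and $P$.

\begin{definition}
A configuration is \emph{regular at $D$} if $|\varphi_G|\le KR+1$ and every leaf $B\subset G$ satisfies
\[
r\le|y_B|\le R,\qquad h|y_B^1|+\sum_{B'\ne B}Q_{BB'}|y_B\cdot y_{B'}|\le\delta_0 .
\]
\end{definition}

\begin{lemma}\label{rigid}
There is $\delta_0\in(0,c_0)$, depending only on $\sigma$ and $\delta$, with the following property. Let $y,y'$ be regular at $D$, and put $d=|\vec\tau_D-\vec\tau_D'|$.
\begin{enumerate}
\item[(a)] $\min_\pm|Y_D'\mp Y_D|\le Cd$. Here $y$ and $y'$ may refer to different values of $t$.
\item[(b)] If the values of $t$ agree and $y_B\cdot y_B'>-0.9\,|y_B||y_B'|$ for some leaf $B\subset D_1$, then $|Y'_D-Y_D|\le Cd$.
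\end{enumerate}
\end{lemma}

\begin{proof}
Let $T\in\{D_1,D_2,D,P\}$, with halves $T_1,T_2$. Inside $G$ all the entries of $Q$ are at least $(\theta/2)^4$. The vectors $Y_{T_1},Y_{T_2},\varphi_T$ are therefore bounded, with mutual scalar products $O(\delta_0)$. For a leaf $B'$ in the sibling of $T$ we have $\varphi_T\cdot y_{B'}\ge cr^2-\delta_0$. So for small $\delta_0$ the three vectors have norms at least $c$, and they are uniformly linearly independent.

Define
\[
\psi_T=he_1+\sum_{T'\supseteq T}w_{T'}Y_{T'}=\varphi_T+q_TY_T=\varphi_{T_i}+q_TY_{T_i},\qquad q_T=\sum_{T'\supseteq T}w_{T'}\le K .
\]
Then $Y_{T_1},Y_{T_2},\psi_T$ are also uniformly independent, and $\tau_{T_i}=Y_{T_i}\wedge\psi_T$.

Since $\tau'_{T_i}\wedge\psi'_T=0$, we have $|\tau_{T_i}\wedge\psi'_T|\le Cd$. Thus $\psi'_T$ is within $Cd$ of the plane spanned by $Y_{T_i}$ and $\psi_T$, for both values of $i$. It follows that
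\[
\psi_T'=\lambda_T\psi_T+O(d)
\]
for some bounded scalar $\lambda_T$.

Write $w=\theta/2$. We have $\psi_{D_i}=\psi_D+wY_{D_i}$ and $\psi_D=\psi_P+w^2Y_D$. Both configurations therefore satisfy
\[
\psi_P-(1+2w)\psi_D+w\psi_{D_1}+w\psi_{D_2}=0 .
\]
Subtract $\lambda_P$ times this relation from its primed version. Since $\psi_D,\psi_{D_1},\psi_{D_2}$ are uniformly independent, all four scalars equal $\lambda_P+O(d)$. Hence $Y'_{D_i}=\lambda_PY_{D_i}+O(d)$ and $\tau'_{D_1}=\lambda_P^2\tau_{D_1}+O(d)$. This forces $\lambda_P=\pm1+O(d)$, which proves (a).

For (b), only the negative sign needs attention. In that case $\psi'_{D_1}=-\psi_{D_1}+O(d)$ and $\varphi'_{D_1}=-\varphi_{D_1}+O(d)$. Comparing $\tau_B$ with $\tau'_B$ gives $y_B+y_B'=s\psi_{D_1}+O(d)$ for some scalar $s$. Taking the scalar product with $\varphi_{D_1}$ gives $|s|\le C(d+\delta_0)$. On the other hand, the hypothesis gives $|y_B+y_B'|^2\ge r^2/5$. For small $\delta_0$ we conclude that $d\ge c$, and then the claim is trivial.
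\end{proof}

\subsection{The response to a weak field}

The sign in Lemma \ref{rigid} is fixed by the next lemma, which we prove in Appendix A.

\begin{lemma}\label{pos}
There is a random function $\mathfrak g$ on the unit sphere of $\R^p$, with $\|\mathfrak g\|_\infty\le p^{4/5}$, such that for every finitely supported probability measure $\nu$ on the sphere, the measure $\nu_{\mathfrak g}\propto e^{\mathfrak g}\nu$ satisfies
\[
\E\,\nu_{\mathfrak g}^{\otimes2}(z\cdot z'\le-0.9)\le Cp^{-1/30}.
\]
\end{lemma}

The following proposition is the core of the proof. In (b) the power of $h$ is two, and the constant in front does not depend on $n$.

\begin{proposition}\label{resp}
Let $n\ge n_0$, $b\ge p^{9/10}$ and $h\in[0,1]$. Take fixed symmetric probability measures $\nu_B$ on $\{|y|\le R\}$ with $\nu_B(|y|<r)\le2e^{-b/20}$, and rotate them by independent Haar matrices. Put
\[
F(h)=b^{-1}\log\int e^{bW_h}\prod_Bd\nu_B,\qquad\Gamma=\sum_B\gamma(\nu_B).
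\]
\begin{enumerate}
\item[(a)] $\E[F(h)-F(0)]\le Ch\Gamma+C_np^{-1/100}$.
\item[(b)] If $\Gamma\le c$, then $\E[F(h)-F(0)]\le Ch^2\Gamma+C_n(\Gamma^{3/2}+p^{-1/100})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\epsilon=p^{-1/100}$.

\emph{Step 1: an a priori bound.} Let
\[
V=\sum_B|y_B^1|+\sum_{B<B'}Q_{BB'}|y_B\cdot y_{B'}|+c_0\sum_B\1\{|y_B|<r\},\qquad
U=b^{-1}\log\int e^{2bV}\prod_Bd\nu_B .
\]
Apply (T1) with weight $2Q_{BB'}/K$ on each pair and weight $1/4$ on each one-leaf term. This is allowed by \eqref{rows}. Using Lemma \ref{pair}, $h_0\ge8$ and $8c_0\le1/20$, we get
\begin{equation}\label{EU}
\E U\le C\Gamma+C_n\epsilon .
\end{equation}
Since $W_h\le V$, and $F(h)\ge0$ by Jensen's inequality, we have $\av{e^{bV}}\le e^{bU}$. By convexity $F(h)-F(0)\le h\av V\le hU$. This proves (a).

\emph{Step 2: two modifications.} First we raise the temperature to $1/\bar b$, where $\bar b=\min(b,p^{1+1/50})$. If $\bar b=b$ there is nothing to do. Otherwise, partition the ball into at most $(Cp)^p$ cells of diameter at most $1/p$, each contained in $\{|y|<r\}$ or in its complement. Before rotating, replace $\nu_B$ by the measure that gives mass $\nu_B(\mathrm{cell})^{\bar b/b}$ to one point of each cell.

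Let $f$ be $W_h$ or $2V$. The free energy of $f$ for the old measures at $b$, and that for the new measures at $\bar b$, are both close to the maximum over choices of cells of
\[
f+b^{-1}\sum_B\log\nu_B(\mathrm{cell}_B).
\]
In both cases the error is at most $C_n(1/p+p\log p/\bar b)$.

Second, again before rotating, multiply each measure by $\exp\mathfrak g_B(y/|y|)$. Here the $\mathfrak g_B$ are independent copies of the function in Lemma \ref{pos}, and the point $0$ is given an arbitrary direction.

For every value of the rotations, the two modifications together change $F$ and $U$ by at most $C_n\epsilon$. It is therefore enough to prove (b) for the modified system, to which $\av\cdot$ now refers. This system has the form \eqref{sys}, and it satisfies $\av{e^{\bar bV}}\le e^{\bar b(U+C_n\epsilon)}$.

The function $U$ is $C_n$-Lipschitz in the rotations. By (T2) and \eqref{EU}, for $\Gamma\le c$,
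\begin{equation}\label{V}
\E\av V\le C\Gamma+C_n\epsilon,\qquad\E\av{V^2}\le C_n(\Gamma+\epsilon)^2,\qquad\E\av{\1\{V>\delta_0\}}\le p^{-1}.
\end{equation}

\emph{Step 3: the blocks are stiff.} For a node $D$ of height $2$ put $\chi_D=(\bar b/p)\,\E\Var(Y_D)$. A configuration with $V\le\delta_0$ is regular at every $D$.

Take two replicas and a leaf $B\subset D_1$, and apply Lemma \ref{pos} conditionally on everything except $\mathfrak g_B$. Together with \eqref{V}, this shows that the hypotheses of Lemma \ref{rigid}(b) fail with probability at most $Cp^{-1/30}$. Hence
\[
\chi_D\le C(\bar b/p)\,\E\Var(\vec\tau_D)+Cp^{1/50-1/30}.
\]
The sum of $|Y_T\cdot\varphi_T|$ over the nodes of a given height is at most $2V$. So \eqref{w1} and \eqref{V} give
\begin{equation}\label{chi}
\sum_D\chi_D\le C\Gamma+C_n\epsilon .
\end{equation}

\emph{Step 4: linear response.} Let $M_D=\E\av{Y_D^1}$. We have $\E\av{Y_D^1\varphi_D^1}\le hM_D+K\E\av{V^2}$ and $|Y_D\cdot\varphi_D|\le C$. If $M_D>0$, then \eqref{w2} and \eqref{V} give
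\[
M_D^2\le C\chi_D\big(hM_D+C_n(\Gamma+\epsilon)^2\big).
\]
In all cases, therefore, $M_D\le Ch\chi_D+C_n\chi_D^{1/2}(\Gamma+\epsilon)$. By \eqref{chi}, the derivative in $h$ of the modified mean free energy satisfies
\[
\sum_DM_D\le Ch\Gamma+C_n(\Gamma^{3/2}+\epsilon).
\]
Integrating in $h$ proves (b).
\end{proof}

\section{Analysis of the whole hierarchy}

The effective inverse temperature at level $l$ is $b_l$. Let $l_*$ be the first level at which $b_l<2p^{9/10}$; we shall see that it is finite. We treat the levels below and above $l_*$ separately.

\subsection{The low-temperature scenario}

Suppose that $l_*\ge1$. Since $b_{l+1}\ge b_l/2$, we have $b_l\ge p^{9/10}$ for all $l\le l_*$. Put $\eta=p^{-1/200}$.

\begin{theorem}\label{low}
If $p$ is large enough in terms of $\sigma$ and $\delta$, and $l_*\geq1$, then every block $B$ of level $l\le l_*$ satisfies
\begin{enumerate}
\item[(A)] $\E[\zeta_B^2\1\{\zeta_B>z_0\}]+\P(\rho_B^2<1/5)\le\eta^{4/3}$;
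\item[(B)] $\P\big(u_B(K)>2a_l\text{ or }u_B(0)<a_l/2\big)\le\eta^{3/4}$;
\item[(C)] $\E\gamma_B(t)\le\eta$ for every $t\in[0,K-4]$;
\item[(D)] $a_{l+1}\le(1+\eta^{4/5})\,a_l$.
\end{enumerate}
\end{theorem}

We first record what (A) and (C) imply inside a system of any size.

\begin{lemma}\label{orth}
Assume (A) and (C) at a level $l\le l_*$. Let $B\ne B'$ be blocks of level $l$, and put $b=b_l$.
\begin{enumerate}
\item[(a)] For $\kappa\in[0,K-4]$, $\ \E\log\iint e^{b(K-1-\kappa)|y\cdot y'|}\,d\mu_{B,\kappa}\,d\mu_{B',\kappa}\le C\eta b$.
\item[(b)] For every block $A\supseteq B\cup B'$ and every $t\in[0,K]$,
\[
\E\av{|y_B\cdot y_{B'}|}_{A,t}+\E\big\langle(1+|y_B|^2)\1\{|y_B|\notin[r,R]\}\big\rangle_{A,t}\le C\eta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{tails}, the logarithm is at most $bK(\zeta_B+\zeta_{B'})/2$. By (A), the event that one of the blocks is not tame contributes $O(\eta b)$. If both are tame, then by \eqref{tails} the region $\max(|y|,|y'|)>R$ contributes at most $e^{b(Kz_0-R^2/2)}=e^{-b}$ to the integral. Conditioning a tame block on $|y|\le R$ raises its softness by at most $1/b$. Now apply Lemma \ref{pair} and (C).

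(b) Let $v(y)=c_0(1+|y|^2)\1\{|y|\notin[r,R]\}$. Let $\Pi$ be the symmetric stochastic matrix that is uniform on the pairs of leaves at the same distance as the given pair. Put
\[
V=\sum_{B<B'}\Pi_{BB'}|y_B\cdot y_{B'}|+\sum_Bv(y_B).
\]
The second measure in \eqref{rep} has mass at least $1$, so $b\av V_{A,t}\le\log\int e^{b(W_0+V)}\prod_B d\mu_{B,\kappa}$.

Put $q=K-1-\kappa$. Apply (T1) with weights $(Q_{BB'}+\Pi_{BB'})/q$ on the pairs and $1/q$ on the one-leaf terms; this is allowed by \eqref{rows}. The pairs are bounded by (a). By \eqref{tails}, $\log\int e^{bqv}d\mu_{B,\kappa}$ is at most $\log3$ for a tame block, and at most $Cb(1+\zeta_B)$ in general. So $\E\av V_{A,t}$ is at most $C\eta$ per leaf. The claim follows from the symmetry of the tree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{low}]
We assume the four statements at all levels below $L\le l_*$, and prove them in order for a block $A$ of level $L$.

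\emph{Proof of (A).} If $L<n_0$, Lemma \ref{size} gives $\zeta_A\le(z_0/4)\max_{i\in A}|\xi_i|^2/p$. The first term of (A) is then exponentially small in $p$.

If $L\ge n_0$, use leaves of level $L-n_0$. Since $b_L\ge\theta^{n_0}b_{L-n_0}$, Lemma \ref{size} gives
\[
\zeta_A\le4\cdot2^{-n_0}\zeta_{(1)}+(z_0/4)\,\zeta_{(2)} .
\]
If $\zeta_A>z_0$ and $\zeta_{(2)}\le2$, then $\zeta_A\le8\cdot2^{-n_0}\zeta_{(1)}$, and in particular $\zeta_{(1)}>z_0$. This case contributes at most $64\cdot2^{-n_0}\eta^{4/3}\le\eta^{4/3}/2$. By independence, (A) and (B), the case $\zeta_{(2)}>2$ contributes at most
\[
C\,\E[\zeta_B^2\1\{\zeta_B>2\}]\,\P(\zeta_B>2)\le C\eta^{3/2}.
\]
Finally, if $\rho_A^2<1/5$ and $L\ge1$, then by (D) both halves of $A$ have $u(0)<a_{L-1}/2$. This has probability at most $\eta^{3/2}$. For $L=0$ the probability is exponentially small.

\emph{Proof of (B).} The main point is that the length of $x_A$ hardly depends on the tilt:
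\begin{equation}\label{rad}
\Delta:=\E[u_A(K)-u_A(0)]\le C\eta\,a_L\log p .
\end{equation}
Let $n=\lceil2\log p/\log(1/\theta)\rceil$, so that $\theta^n\le p^{-2}$. Iterate the identity
\[
|x_B|^2=\tfrac12(|x_{B_1}|^2+|x_{B_2}|^2)+x_{B_1}\cdot x_{B_2}
\]
downwards from $A$. By Lemma \ref{orth}(b), the cross terms of each level contribute $O(\eta a_L)$ to $\E u_A(t)$.

If $L<n$, we continue down to level $0$. There the lengths do not depend on the spins, and \eqref{rad} follows.

If $L\ge n$, take leaves of level $l=L-n$ and a node $D$ of height $2$. Then
\begin{equation}\label{down}
\E u_A(t)=\tfrac14a_l\,\E\av{|Y_D|^2}_{A,t}+O(n\eta a_L).
\end{equation}
By Lemma \ref{rigid}(a), on regular configurations $|Y_D|^2$ is a $C$-Lipschitz function of $\vec\tau_D$, the same function for all $t$. Extend it to a $C$-Lipschitz function $\Phi$ with values in $[0,16R^2]$, and put $\phi(t)=\E\av{\Phi(\vec\tau_D)}_{A,t}$. By Lemma \ref{orth}(b) and Markov's inequality, regularity fails with probability $O(\eta)$. The same lemma controls the large values of $|Y_D|^2$, so
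\[
\E\av{|Y_D|^2}_{A,t}=\phi(t)+O(\eta).
\]

The torques depend explicitly on $t$ through $\partial_t\tau_T=(\theta/2)^nY_T\wedge Y_A$, whose mean norm is $O(\theta^n)$. Hence
\[
\phi'(t)=\tfrac12\beta_L\,\E\Cov(\Phi,|x_A|^2)+O(\theta^n).
\]
By \eqref{w1} and Lemma \ref{orth}(b),
\[
\beta_L\,\E\Var(\Phi)\le C\beta_L\,p/b_l=Cp\,\theta^n/a_l .
\]
Moreover $\int_0^K\frac12\beta_L\,\E\Var(|x_A|^2)\,dt=\Delta$. The Cauchy--Schwarz inequality gives
\[
|\phi(K)-\phi(0)|\le C\big(\Delta/(pa_l)\big)^{1/2}+Cp^{-2}.
\]
Inserting this in \eqref{down}, we get $\Delta\le Cn\eta a_L+C(\Delta a_L/p)^{1/2}$. This proves \eqref{rad}.

Now put $l=\max(L-n,0)$, and let $\bar u$ be the average of $u_B(0)$ over the blocks of level $l$ in $A$. By \eqref{mono}, $\bar u\le u_A(0)\le u_A(K)$. By (D), $a_L-a_l\le Cn\eta^{4/5}a_l$. With \eqref{rad} this gives
\[
\E[u_A(K)-\bar u]\le Cn\eta^{4/5}a_L .
\]
Over the disorder, $\bar u$ has mean $a_l$ and variance at most $Ca_l^2/p$. For $l>0$ this follows from independence and (A), and for $l=0$ from the law of $|\xi_i|^2$. By the inequalities of Markov and Chebyshev, the probability in (B) is at most $C\eta^{4/5}\log p\le\eta^{3/4}$.

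\emph{Proof of (C).} A block of bounded level $j$ has boundedly many configurations, and each of them has $|y|\le C_j\max_i|\xi_i|/\sqrt p$. Since $\E_e(e\cdot y)^2=|y|^2/p$,
\begin{equation}\label{start}
\E\gamma_B(t)^2\le C_j/p .
\end{equation}
This settles any fixed number of initial levels.

Next we reduce to Proposition \ref{resp}. Fix $n\ge n_0$, now independent of $p$, with $2h_02^{-n/2}\le1$. Consider a block $A'$ of level $j=l+n\le L$ whose leaves are all tame. The field in the definition of $\gamma_{A'}(t)$ acts on each leaf with strength
\[
h=h_0\,\theta^n2^{-n/2}(a_j/a_l)^{1/2}\le1,
\]
where we used (D).

Suppose that $|y_B|$ is the largest leaf norm and exceeds $R$. Then \eqref{rows} gives $|\varphi_B\cdot y_B|\le\frac12(K-\kappa-1)|y_B|^2$. Condition on the other leaves, and use \eqref{tails} and the symmetry of $\mu_{B,\kappa}$. We find that this event has Gibbs probability at most $e^{b_l(Kz_0-R^2)/2}\le e^{-b_l}$, with or without the field.

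So let $\nu_B$ be $\mu_{B,\kappa}$ conditioned on $|y|\le R$. These measures satisfy the hypotheses of Proposition \ref{resp}, and
\[
\gamma_{A'}(t)=\frac{b_l}{b_j}\,\E_e[F_e(h)-F(0)]+O(C_n/b_l),
\]
where $F_e$ is the free energy with the field along $e$. The main term is $C_n$-Lipschitz in the leaf rotations, and the mean of $F_e(h)$ over them does not depend on $e$. Moreover
\begin{equation}\label{scal}
\frac{b_l}{b_j}\,h\le h_0\,2^{-n/2},\qquad\frac{b_l}{b_j}\,h^2=h_0^2\,\theta^n2^{-n}.
\end{equation}

We first show that soft blocks are very rare. Given a fixed $s>0$, we claim that at all levels below $L$ and for all $t\in[0,K-4]$,
\begin{equation}\label{rare}
\P(\gamma_{A'}(t)>s)\le C(s)\,\eta^{4/3}.
\end{equation}
By (A), (C) and independence, outside an event of probability $C_n\eta^{4/3}$ all the leaves are tame and at most one has $\gamma_B(\kappa)>2^{-n}$. Then $\Gamma\le C$ by \eqref{crude}. By Proposition \ref{resp}(a) and \eqref{scal}, the mean of $\gamma_{A'}(t)$ over the leaf rotations is at most $C2^{-n/2}+C_np^{-1/100}$. This is below $s/2$ for a suitable $n=n(s)$ and large $p$. Now (T2) gives \eqref{rare}, the levels below $n(s)$ being covered by \eqref{start}.

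Finally take $A'=A$. Suppose that all the leaves are tame and have $\gamma_B(\kappa)\le s$, where $s$ is small in terms of $n$. By Proposition \ref{resp}(b) and \eqref{scal}, the mean of $\gamma_A(t)$ over the leaf rotations is at most
\[
\big(C\theta^n+C_n\sqrt s\big)\,2^{-n}\sum_B\gamma_B(\kappa)+C_np^{-1/100}.
\]
Choose first $n$ and then $s$ so that the bracket is at most $1/2$. This is possible because $\theta<1$, and both choices depend only on $\sigma$ and $\delta$.

By (A) and \eqref{rare}, the remaining event has probability at most $C\eta^{4/3}$. By \eqref{crude} and (A) at level $L$, it contributes at most $C\eta^{4/3}$ to the mean. Altogether
\[
\E\gamma_A(t)\le\eta/2+C\eta^2+C\eta^{4/3}\le\eta .
\]

\emph{Proof of (D).} Let $A^+$ be a block with halves $A_1,A_2$ of level $L$. Then
\begin{equation}\label{two}
\Lambda_{A^+}(t)=\log\frac{\mathcal Z(\theta(1+t)/2)}{\mathcal Z(\theta/2)},\qquad
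\mathcal Z(s)=\big\langle e^{s(\En_{A_1}+\En_{A_2}+\beta_L\,x_{A_1}\cdot x_{A_2})}\big\rangle_\otimes ,
\end{equation}
where $\av\cdot_\otimes$ is the average for the decoupled halves. Bound the denominator by Jensen's inequality and the numerator by Lemma \ref{orth}(a) with $\kappa=\theta$. By convexity,
\[
\tfrac12b_{L+1}\le\E\Lambda_{A^+}(1)\le2\,\E[\Lambda_A(\theta)-\Lambda_A(\theta/2)]+C\eta b_L\le\tfrac12\beta_{L+1}\E u_A(K)+C\eta b_L .
\]
By \eqref{rad}, $a_{L+1}\le(1+C\eta\log p)\,a_L$, which implies (D).
\end{proof}

Put $\theta_1=\theta(1+2/K)\le\theta2^\delta<1$. By (D), $b_l\le\beta p\,\theta_1^l$ for $l\le l_*$, so $l_*$ is finite.

\subsection{The high-temperature scenario}

For a block of level $l$ write $\lambda_l=\E\Lambda_B$ and $s_l=(\E\Lambda_B^2)^{1/2}$.

\begin{proposition}\label{high}
If $p$ is large enough in terms of $\sigma$ and $\delta$, then for all $\beta$ and $l$,
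\[
\lambda_l\le s_l\le C\beta p\,\theta_1^l,\qquad a_l\le p+C\beta p^2 .
\]
\end{proposition}

\begin{proof}
For $l\le l_*$ we have $s_l\le Cb_l$, by (A), or directly if $l_*=0$. This proves the first bound up to level $l_*$, and it gives $s_{l_*}\le Cp^{9/10}$.

To go further we use \eqref{two}, for halves of any level $l$. Denote their quantities by $\En_i$ and $\Lambda_i$, and put $t_1=\theta(1+K)/2\le K/2-2$. Then $\Lambda_{A^+}\le\log\mathcal Z(t_1)$.

Average $\mathcal Z(t_1)$ over the rotation of one half, using $\E_ee^{e\cdot v}\le e^{|v|^2/(2p)}$. Put $E_0=p/(8K^2)$.
\begin{itemize}
\item Where $\min(\En_1,\En_2)\le E_0$, the cross factor averages to at most $e^{2t_1^2\En_1\En_2/p}\le e^{(\En_1+\En_2)/8}$.
\item The remaining region contributes at most
\[
\prod_i\av{e^{(K-4)\En_i}\1\{\En_i>E_0\}}_\otimes\le\prod_i2e^{-4E_0}(e^{\Lambda_i}-1).
\]
This is at most $\Lambda_1\Lambda_2/p$ when $\Lambda_1,\Lambda_2\le E_0$.
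\end{itemize}
If instead some $\Lambda_i$ exceeds $E_0$, Lemma \ref{size} gives $\Lambda_{A^+}\le2(\Lambda_1^2+\Lambda_2^2)/E_0$. Using Jensen's inequality and $\Lambda_i(t)\le t\Lambda_i/K$ for $0\le t\le K$, we obtain
\begin{equation}\label{r1}
\lambda_{l+1}\le\theta\Big(1+\frac3{2K}\Big)\lambda_l+\frac Cp\,s_l^2 .
\end{equation}
In Lemma \ref{size}, $\E\Lambda_{(1)}^2\le2^{n_0}s_l^2$, and $\E\Lambda_{(2)}^2\le4^{n_0}\lambda_l^2$ by independence. Hence
\begin{equation}\label{r2}
s_{l+1}\le2s_l,\qquad s_{l+n_0}\le\tfrac12\theta^{n_0}s_l+C\lambda_l .
\end{equation}

We claim that for $l\ge l_*$,
\[
\lambda_l\le s_{l_*}\theta_1^{\,l-l_*},\qquad s_l\le C_1s_{l_*}\theta_1^{\,l-l_*}.
\]
For a large constant $C_1$, the second bound propagates by \eqref{r2}. The first propagates by \eqref{r1}, because $CC_1^2s_{l_*}/p\le\theta/(2K)$ for large $p$. This proves the first assertion of the proposition.

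For the second assertion, suppose first that $\Lambda_1,\Lambda_2\le1$. By spin-flip symmetry the cross factor in $\mathcal Z$ may be replaced by a hyperbolic cosine. The inequalities $\cosh z-1\le z^2e^{|z|}/2$ and $\En e^{(K-4)\En}\le e^{K\En}-1$ then give
\[
\log\mathcal Z(t_1)\le\Lambda_1(t_1)+\Lambda_2(t_1)+C\Lambda_1\Lambda_2 .
\]
Since $t_1\le K/2$, a comparison of power series gives
\[
\Lambda_i(t_1)\le\av{e^{t_1\En_i}-1}_\otimes\le t_1\av{\En_i}_\otimes+\tfrac14\big(\Lambda_i-K\av{\En_i}_\otimes\big)+\Lambda_i^2 .
\]
Also $\log\mathcal Z(\theta/2)\ge\frac\theta2\av{\En_1+\En_2}_\otimes$. If some $\Lambda_i$ exceeds $1$, we use $\Lambda_{A^+}\le2(\Lambda_1^2+\Lambda_2^2)$ instead.

With $\Theta_l=\lambda_l-Kb_l/2\ge0$, these bounds yield $\lambda_{l+1}\le\theta Kb_l/2+\Theta_l/2+Cs_l^2$. Equivalently,
\[
\Theta_{l+1}+\tfrac12K\beta\theta^{l+1}(a_{l+1}-a_l)\le\tfrac12\Theta_l+Cs_l^2 .
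\]
Divide by $\theta^{l+1}$ and sum over $l$. Since $\Theta_0=0$ and $\theta>1/2$,
\[
\beta(a_l-p)\le C\beta^2p^2\sum_{j\ge0}(\theta_1^2/\theta)^j .
\]
The series converges because $2\delta<2\sigma-1$.
\end{proof}

\subsection{Serial and parallel retrieval}

\begin{proof}[Proof of Theorem \ref{main}]
Let $l\le k$. Lemma \ref{size} (or the definition of $\Lambda_B$, if $l=k$) gives, in the whole network,
\begin{equation}\label{fin}
\E\log\Big\langle\exp\sum_{B\text{ of level }l}\En_B\Big\rangle\le2^{k-l}\lambda_l .
\end{equation}
By Jensen's inequality, symmetry and Proposition \ref{high},
\[
\E\av{\En_B}\le\lambda_l\le C\beta p\,\theta^l2^{\delta l}.
\]
Since $\E\av{\En_B}=\frac12\beta\theta^lp\,|B|\,\E\av{(m_B^\mu)^2}$, this is (i). The bound does not involve $\beta$, so we may let $\beta\to\infty$ at fixed $k$.

Statement (ii) is the bound on $a_k$ in Proposition \ref{high}.

For (iii), let $B$ be the block of level $l=d_{ij}-1$ that contains $i$. Pair each configuration with the one obtained by reversing all the spins of $B$. This changes the sign of $S_iS_j$ and of the interaction $I=\beta_l\sum_{B'\ne B}Q_{BB'}\,x_B\cdot x_{B'}$, and leaves the rest of $-\beta H_k$ unchanged. Hence
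\[
\E|\av{S_iS_j}|\le\E\av{|\tanh I|}\le\sum_{B'\neq B}Q_{BB'}\,\E\av{\En_B+\En_{B'}}\le2K\lambda_l .
\]

For (iv), the lower bound follows from Jensen's inequality and spin-flip symmetry. On a block of level $l$, the stimulus contributes at most
\[
\beta h\,2^{l/2}|x_B|\le\En_B+\tfrac12\beta h^22^l\theta^{-l}
\]
to the exponent. By \eqref{fin},
\[
f_k(\{h_i\})-f_k(0)\le C\beta p\,2^{-(2\sigma-\delta)l}+\beta h^22^{(2\sigma-1)l}.
\]
We have $h^{-1/\sigma}\le2^l\le2h^{-1/\sigma}$ and $2\sigma-\delta>1$. Both terms are therefore at most $C\beta p\,h^{1/\sigma}$.
\end{proof}

\section{Outlooks and conclusions}

It was argued in \cite{source} that the weakness of distant links makes parallel processing possible at the price of capacity. For Gaussian or spherical patterns, Theorem \ref{main} shows that this price is higher than the self-consistencies suggest. The equilibrium capacity stays bounded as the network grows, however poor a retrieval one accepts and however low the noise. In particular a logarithmic load is always too large, and the overloaded network is a paramagnet at every positive temperature. The free-energy bounds of \cite{source} are not contradicted, but for $p\ge p_0$ their nonzero maximizers do not describe the network.

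The loss $\delta$ in Theorem \ref{main}(i) cannot be removed at fixed $p$. Compare the ground state of a block $A$ with the configurations built from the ground states of its two halves. This gives $|x_A|\ge\max_\pm|x_{A_1}\pm x_{A_2}|/\sqrt2$, each vector being evaluated in the ground state of its own block. Averaging over the relative rotation,
\[
\E|x_A|\ge\E|x_{A_1}|\;\E_e\sqrt{1+|e\cdot e_1|}\,.
\]
So (i) can hold at zero temperature only if $\delta\ge c/\sqrt p$.

Three questions remain open.
\begin{itemize}
\item We have not estimated $p_0$, and the value produced by the proof is very large. Its true growth as $\sigma\downarrow1/2$ is not determined here.
\item Our results concern equilibrium and say nothing about relaxation times.
\item We expect Theorem \ref{main} to hold for Boolean patterns too, but we have not proved this. Lemmas \ref{pair} and \ref{ward} use continuous rotations, and a substitute for them would be needed.
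\end{itemize}

\section*{Appendix A: Selection of a sign}

Lemma \ref{pos} is a quantitative form of Talagrand's positivity principle (see \cite{Panchenko}). As there, the proof rests on the identities of Ghirlanda and Guerra \cite{GG}. We only need to exclude nearly antipodal pairs, so three replicas suffice, and this gives a polynomial rate.

Let $v=p^{1/4}$, let $j$ be the least integer with $(3/4)^j\le p^{-1/8}$, and put
\[
\phi(q)=\Big(\frac{1-q}2\Big)^j=f_+(q)-f_-(q),\qquad
f_\pm(q)=\frac12\Big[\Big(\frac{1+q}2\Big)^j\pm\Big(\frac{1-q}2\Big)^j\Big].
\]
The polynomials $f_\pm$ have nonnegative coefficients, and $f_\pm(1)=1/2$. So there are independent centred Gaussian fields $g_\pm$ on the sphere with covariances $f_\pm(z\cdot z')$. Let
\[
\mathfrak g=s_+g_++s_-g_-,
\]
where $s_\pm$ are independent and uniform on $[v,2v]$.

The increments of $g_\pm$ have variance at most $j|z-z'|^2$, so (T3) gives $\E\|\mathfrak g\|_\infty\le Cv\sqrt{jp}$. The event $\|\mathfrak g\|_\infty>p^{4/5}$ thus has probability at most $Cp^{-1/30}$, and we may set $\mathfrak g=0$ on it. It remains to prove the estimate for the untruncated field.

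In what follows $\av\cdot$ averages over independent replicas $z^1,z^2,z^3$ drawn from $\nu_{\mathfrak g}$. The symbol $\E$ averages over $g_\pm$, and $\E_s$ over $s_\pm$.

Fix one of the two signs, and call the corresponding objects $s,g,f$. The function $\Psi(s)=\log\int e^{\mathfrak g}d\nu$ is convex, with $\Psi'=\av g$ and $\Psi''=\Var(g)$. For $0\le s\le3v$, Gaussian concentration and integration by parts give
\[
\E|\Psi-\E\Psi|\le Cv,\qquad0\le\E\Psi'\le Cv .
\]
The second bound gives $\E_s\E\Var(g)\le C$. Comparing $\Psi'$ with difference quotients of step $\sqrt v$ gives
\[
\E_s\E|\Psi'-\E\Psi'|\le C\sqrt v+\E_s\big[\E\Psi'(s+\sqrt v)-\E\Psi'(s-\sqrt v)\big]\le C\sqrt v .
\]
Hence $\E_s\E\av{|g-\E\av g|}\le C\sqrt v$.

Write $\phi_{ab}=\phi(z^a\cdot z^b)$, and likewise $f_{ab}$. Integration by parts gives
\[
\E\av{\phi_{12}\,g(z^1)}-\E\av{\phi_{12}}\,\E\av g
=s\big(\E\av{\phi_{12}f_{12}}+\E\av{\phi_{12}}\,\E\av{f_{12}}-2\,\E\av{\phi_{12}f_{13}}\big).
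\]
Divide by $s$ and subtract the identities for the two signs. Since $0\le\phi\le1$, we get
\[
\E_s\big(\E\av{\phi_{12}}\big)^2\le\E_s\E\av{2\phi_{12}\phi_{13}-\phi_{12}^2}+Cv^{-1/2}.
\]

Among three unit vectors, some pair has scalar product at least $-1/2$. So we can label the three values of $\phi$ as $\alpha_1,\alpha_2,\alpha_3\in[0,1]$ with $\alpha_3\le(3/4)^j$. After symmetrizing over the replicas, three times the integrand on the right equals
\[
-(\alpha_1-\alpha_2)^2+2\alpha_3(\alpha_1+\alpha_2)-\alpha_3^2\le4(3/4)^j .
\]
Therefore $\E_s\E\av{\phi_{12}}\le Cp^{-1/16}$.

On $\{z^1\cdot z^2\le-0.9\}$ we have $\phi_{12}\ge0.95^j\ge cp^{-1/40}$, because $0.95^5>3/4$. Since $1/16-1/40>1/30$, Markov's inequality proves Lemma \ref{pos}. \qed

\end{document}
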